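# Signs Suffice: Nonconvex Acceleration without Gradient Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known accelerated sign methods take the sign of a momentum built from full-precision gradients, so their acceleration uses the magnitudes that a sign discards. We prove that these magnitudes are unnecessary. Our algorithms observe only coordinatewise signs of gradients. Under weak first- and second-order smoothness in the $\ell_\infty$ geometry, $\widetilde{\mathcal O}(\epsilon^{-7/4})$ exact sign vectors suffice to reach $\mathbb E\|\nabla f\|_1\le\epsilon$. The dimension enters only through logarithms, and the rate matches the dimension-free lower bound for methods that see full gradients. Signs of minibatch gradients suffice with $\widetilde{\mathcal O}(\epsilon^{-7/2})$ samples when the noise is, for example, symmetric or of bounded kurtosis. The previous rates from signs alone were $\epsilon^{-2}$ and $\epsilon^{-4}$. We also obtain an accelerated majority-vote method with linear speedup in the number of workers.

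## 1 Introduction

Consider the nonconvex training problem

$$\min_{w\in\mathbb R^d} f(w):=\mathbb E_{\xi\sim\mathcal D}f(w;\xi).\tag{1}$$

SignSGD [2] keeps one sign from each coordinate of a minibatch gradient $g^t$ and iterates

$$w^{t+1}=w^t-\gamma\,\mathrm{Sign}(g^t).\tag{2}$$

It reaches $\mathbb E\|\nabla f\|_1\le\epsilon$ with $\mathcal O(\epsilon^{-2})$ exact gradients or $\mathcal O(\epsilon^{-4})$ samples. Sun, Chen, Qiao, Shen, Liu and Li [1] introduced a weak second-order smoothness condition. Under it, their A-SignSGD needs only $\mathcal O(\epsilon^{-7/2})$ samples.

However, A-SignSGD averages full gradients at extrapolated points before it takes a sign. Its acceleration comes from a linear cancellation among those gradients, and taking signs first destroys the cancellation. This leaves a basic question.

> *Do the signs of the gradients carry enough information for nonconvex acceleration? Can they deliver the same rates as the gradients themselves?*

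We show that they can, up to logarithmic factors.

### 1.1 Sign Updates and Sign Observations

A method is *sign-only* if it accesses $f$ solely through one of two oracles. The *exact oracle* returns $\mathrm{Sign}(\nabla f(x))$ at a chosen point $x$. The *stochastic oracle* returns the sign of the average of $B$ fresh stochastic gradients at $x$, at a cost of $B$ samples. Iteration (2) is sign-only. A-SignSGD, LION [5] and error feedback [4] are not.

Gradients cannot be reconstructed from these oracles. The functions $\sum_i a_i\phi_i(x_i)$ give the same exact answers for all positive weights $a_i$, so even the direction of the gradient is unidentifiable. Nevertheless, the rates below hold, with logarithms omitted.

| Method | Observes | Exact queries | Samples |
|---|---|---|---|
| Iteration (2) [2, 7] | signs | $\epsilon^{-2}$ | $\epsilon^{-4}$ |
| A-SignSGD [1] | gradients | not treated separately | $\epsilon^{-7/2}$ |
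| Euclidean acceleration [11, 12, 14] | gradients | $\epsilon^{-7/4}$ | $\epsilon^{-7/2}$ |
| **This paper** | **signs** | $\epsilon^{-7/4}$ | $\epsilon^{-7/2}$ |

### 1.2 More Related Works

**Sign-based methods.** The $\ell_\infty$ geometry of sign descent is studied in [7, 8], and majority vote in [2, 3, 6]. Recent distributed variance reduction [9] compresses estimates that are computed from full gradients. Weak first-order smoothness originates in [18]. To our knowledge, no earlier sign-only method improves on the rates of (2) for our function class without a polynomial cost in $d$.

**Accelerated nonconvex optimization.** With full gradients and a Lipschitz Hessian, the Euclidean complexity is $\mathcal O(\epsilon^{-7/4})$ [10, 11]. This is optimal for deterministic [15] and randomized [16] methods. The stochastic rate is $\epsilon^{-7/2}$ [12–14], with a corresponding lower bound in [17].

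**Ordinal oracles.** Methods that observe one derivative sign [19] or one comparison of values [20, 21] per query pay a polynomial factor in $d$. Recovering ratios of partial derivatives by threshold tests appears in [20]. We instead compare each partial derivative with its own value at another point, which treats all coordinates at once.

**Techniques we borrow.** We treat a bounded momentum as an online learner, following [13], and use the half-step extrapolation of [14]. The normalization is AdaGrad's [22], whose scale invariance is emphasized in [23]. Unbiased rounding to powers of two appears in [24]. Our stochastic method uses gradient transport [25, 12, 1] with nested reference points, as in [26].

### 1.3 Contributions

- We give a sign-only method with query complexity $\widetilde{\mathcal O}(\epsilon^{-7/4})$. Logarithmically many signs along one line measure every partial derivative in its own unknown unit, and our momentum scheme accelerates without knowing the units.
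- We give a sign-only stochastic method with sample complexity $\widetilde{\mathcal O}(\epsilon^{-7/2})$. It infers signs at the iterate from a few accurate votes and many cheap votes elsewhere.
- We accelerate majority vote, with workers that report only signs of single-sample gradients.

**Notation.** We set $\mathrm{Sign}(0)=0$ and $0/0=0$. Products, quotients, roots and absolute values of vectors are coordinatewise. For a matrix $A$, its $i$-th row is $A_i$ and $\|A\|:=\max_{\|x\|_\infty\le1}\|Ax\|_1$. The map $\mathrm{clip}_\gamma$ projects each coordinate onto $[-\gamma,\gamma]$. The number $\beta\in(0,1/10]$ is a small absolute constant, fixed in the proofs. The letter $C$ denotes absolute constants that do not depend on $\beta$.

## 2 Setup

### 2.1 Weak Smoothness in the Sign Geometry

Let $f$ be twice continuously differentiable, with $f(w^0)-\inf f\le\Delta$. We use the smoothness conditions of [1], measured in the norms natural to signs.

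**Assumption 1.** There are $L_1>0$ and $L_2\ge0$ such that $\|\nabla^2f(x)\|\le L_1+L_2\|\nabla f(x)\|_1$ for all $x$.

**Assumption 2.** There are $H_1>0$, $H_2\ge0$ and $R\in(0,\infty]$ such that, whenever $\|y-x\|_\infty\le R$,

$$\|\nabla^2f(y)-\nabla^2f(x)\|\le(H_1+H_2\|\nabla f(x)\|_1)\|y-x\|_\infty .$$

For a target accuracy $\epsilon$, define

$$L=L_1+L_2\epsilon,\quad H=H_1+H_2\epsilon+\frac{\epsilon}{R^2},\quad \bar r=\sqrt{\frac\epsilon H},\quad \kappa=\frac{L\bar r}{\epsilon},\quad \Lambda=\Big\lceil\ln\frac{3d\kappa}{\beta}\Big\rceil .$$

The symbol $\widetilde{\mathcal O}$ hides powers of $\Lambda$. We work in the regime

$$\kappa\ge1,\qquad \bar r\,(\epsilon+\|\nabla f(w^0)\|_1)\le\Delta,\tag{3}$$

which contains all sufficiently small $\epsilon$.

**Assumptions on the noise.** Stochastic gradients are unbiased. Let $\sigma_i(x)$ be the standard deviation of $\nabla_if(x;\xi)$.

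**Assumption 3.** There are weights $\pi_i>0$ with $\sum_i\pi_i=1$ such that $\sum_i\sigma_i(x)^2/\pi_i\le\sigma^2$ for all $x$.

**Assumption 4.** There is $\alpha\in(0,1/2]$ such that, for every point and batch size, each coordinate of the minibatch error is nonnegative with probability at least $\alpha$ and nonpositive with probability at least $\alpha$.

Assumption 3 is a weighted variance bound of the kind studied in [27]. The algorithms do not know the weights, and the noise law may vary arbitrarily with $x$.

**Proposition 1.**

1. Euclidean Assumptions 1–3 of [1], with constants $(L_1,L_2,H_1,H_2,R,\sigma)$, imply ours with constants $(dL_1,dL_2,d^{3/2}H_1,d^{3/2}H_2,R/\sqrt d,\sqrt d\,\sigma)$.
2. Coordinate bounds $\sigma_i(x)\le\bar\sigma_i$ with $\bar\sigma_i>0$, as in [2], imply Assumption 3 with $\sigma=\sum_i\bar\sigma_i$.
3. Assumption 4 holds with $\alpha=1/2$ if each noise coordinate is symmetric. It holds with $\alpha=1/(4K)$ if each has kurtosis at most $K$, where $K\ge3$.

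### 2.2 The Accelerated Method for Exact Signs

If $f$ is quadratic and $\theta\ne1$, then

$$(1-\theta)\nabla f\Big(p+\frac{v-p}{1-\theta}\Big)=\nabla f(v)-\theta\nabla f(p).$$

One sign query therefore compares $\nabla_if(v)$ with $\theta\nabla_if(p)$ for every $i$. To keep the query near $p$, put $\theta'=\theta$ if $|1-\theta|\ge\beta$ and $\theta'=1+\beta$ otherwise. Define

$$\mathcal S(\theta)=\mathrm{Sign}(1-\theta')\,\mathrm{Sign}\Big(\nabla f\Big(p+\frac{v-p}{1-\theta'}\Big)\Big).$$

With a fresh $\omega$ uniform on $[1,2]$, let

$$\mathrm{Ratio}(p,v)=\sum_{j=-J}^{J}2^{j-1}\big[\mathcal S(\omega2^j)+\mathcal S(-\omega2^j)\big].\tag{4}$$

This combination of $4J+2$ sign vectors estimates $\nabla f(v)/|\nabla f(p)|$.

> **Algorithm 1: Ratio Sign Descent**
>
> **Parameters:** $r=\beta\bar r/13$, $\ J=\lceil\log_2(d^4\kappa^2/\beta)\rceil$, $\ k=\lceil\sqrt{\kappa J}\,\rceil$, $\ \gamma=r/k$.
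>
> **Initialization:** $c^0=w^0$. **For** epochs $s=1,\dots,S$:
>
> **Step 1.** Draw $p$ uniformly from the $\ell_\infty$ ball of radius $r/(d^2\kappa)$ about $c^{s-1}$. Set $m^0=0$.
>
> **Step 2.** For $t=1,\dots,k$, compute
> $$v^t=w^{t-1}+\tfrac12m^{t-1},\qquad h^t=\mathrm{Ratio}(p,v^t),$$
> $$m^t=\mathrm{clip}_\gamma\Big(m^{t-1}-\frac{\gamma h^t}{\sqrt{\sum_{\tau=1}^t(h^\tau)^2}}\Big),\qquad w^t=w^{t-1}+4m^t-3m^{t-1}.$$
>
> **Step 3.** Set $c^s=\frac1k\sum_{t=1}^kv^t$. Start the next epoch from $w^0\leftarrow w^k$.

### 2.3 The Accelerated Method for Stochastic Signs

Noisy signs are first combined into votes that may abstain. To compute $\mathrm{Vote}(x,a)\in\{-1,0,1\}^d$, query $N=\lceil240\Lambda/\alpha\rceil$ minibatches of size $\lceil4/(\alpha a^2)\rceil$ at $x$. In each coordinate, return a sign if more than $(1-\alpha/2)N$ answers equal it, and return $0$ otherwise.

An accurate vote at every iterate would cost $\epsilon^{-4}$ samples in total. We instead write the iterate as a convex combination of points, in which the points that change often have small weights.

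Let $k=2^J$ be the least power of two with $k\ge\kappa$. At level $l\in\{0,\dots,J\}$, cut time into blocks of length $k2^{-l}$. Level-$0$ blocks are called epochs. At time $t$, let $t_l$ be the start of the current level-$l$ block. Put $w^\tau=w^0$ for $\tau<0$. Let $c_l$ be the average of $w^\tau$ over $t_l-k2^{-l}<\tau\le t_l$, so that $c_J=w^t$. For $l\ge1$, set

$$v_l=c_{l-1}+\zeta_l(c_l-c_{l-1}),\qquad \zeta_l=8\cdot2^{l/2}.$$

Write $o_{j,j}=c_j$ and $o_{j,l}=v_l$ for $l>j$. For each $j$, unrolling gives the convex combination

$$w^t=\sum_{l=j}^J\lambda_{j,l}\,o_{j,l},\qquad \lambda_{j,j}=\prod_{l'>j}(1-\zeta_{l'}^{-1}),\qquad \lambda_{j,l}=\zeta_l^{-1}\prod_{l'>l}(1-\zeta_{l'}^{-1})\quad(l>j).\tag{5}$$

Since $\sum_l\zeta_l^{-1}\le1/2$, we have $\lambda_{j,j}\ge1/2$.

The algorithm votes on parallel lines $o_{j,l}+uz$, with $u$ in a grid $\mathcal U$. Put $\delta=\beta/\Lambda$ and $u_{\min}=\beta/(d\kappa)$. The grid consists of $0$ and $\pm u_{\min}(1+\delta)^m$ for $m=0,1,\dots$, stopped when the magnitude first reaches $200$.

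Fix a coordinate $i$, a sign $\varsigma\in\{\pm1\}$, a level $j$ and one of its directions $z$, drawn in Step 1 below. Define intervals as follows:

- $I_j$ is the convex hull of those $u\in\mathcal U$ whose vote at $o_{j,j}+uz$ equals $\varsigma$ in coordinate $i$.
- For $l>j$, $I_l$ is the convex hull of those $u\in\mathcal U$ whose vote at $o_{j,l}+uz$ is not $-\varsigma$ in coordinate $i$.

We call $\varsigma$ *supported* if, for some $j$ and $z$, these intervals are nonempty and $0\in\sum_{l\ge j}\lambda_{j,l}I_l$.

> **Algorithm 2: Nested-Vote SignSGD**
>
> **Parameters:** $r=\beta\bar r/\Lambda^3$, $\ \gamma=r/k$, $\ \eta=\beta^2\epsilon/(\Lambda^4\sigma)$.
>
> **Initialization:** $s^\tau=0$ for $\tau<0$. **For** $t=0,\dots,T-1$:
>
> **Step 1.** For each $j$ with $t=t_j$, draw $20\Lambda$ independent level-$j$ directions
> $$z=\sqrt k\,\gamma\sum_{t_0-k\le\tau<t}N_\tau s^\tau,$$
> with independent standard Gaussians $N_\tau$. Replace $z$ by $0$ if $\|z\|_\infty>10\sqrt\Lambda\,r$. Keep these directions for the block.
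>
> **Step 2.** For each $l$ with $t=t_l$, each $j\le l$, each level-$j$ direction $z$ and each $u\in\mathcal U$, compute $\mathrm{Vote}(o_{j,l}+uz,\,2^{l/2}\eta)$. Keep these votes for the level-$l$ block, during which their points do not change.
>
> **Step 3.** Let $s_i^t$ be any supported sign for coordinate $i$, or $0$ if there is none. Set $w^{t+1}=w^t-\gamma s^t$.

## 3 Nonconvex Acceleration from Signs Alone

**Theorem 1.** *Let Assumptions 1 and 2 and condition (3) hold, and let $\beta$ be a sufficiently small absolute constant.*

*1. For an absolute constant $C_0$ and $S=\lceil C_0\Delta/(r\epsilon)\rceil$, Algorithm 1 satisfies $\frac1S\sum_{s=1}^S\mathbb E\|\nabla f(c^s)\|_1\le\epsilon$. Its number of exact sign queries is*

$$\mathcal O\Big(\frac{\Delta L^{1/2}H^{1/4}}{\epsilon^{7/4}}\,\Lambda^{3/2}\Big).$$

*2. Let Assumptions 3 and 4 also hold. For $T=k\lceil5\Delta/(r\epsilon)\rceil$, Algorithm 2 satisfies $\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^t)\|_1\le\epsilon$. Its number of samples is*

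$$\alpha^{-2}\,\widetilde{\mathcal O}\Big(\frac{\Delta L}{\epsilon^2}+\frac{\Delta\sigma^2H^{1/2}}{\epsilon^{7/2}}\Big).$$

The growth constants $L_2$ and $H_2$ enter only through $L_2\epsilon$ and $H_2\epsilon$. Thus the leading terms are the same as under ordinary Lipschitz conditions. In the Euclidean setting of [1], with Assumption 4 added, Part 2 gives $\widetilde{\mathcal O}(d^{7/4}\epsilon^{-7/2})$ samples. The bound stated in [1] for A-SignSGD, which uses full gradients, is $\mathcal O(d^{21/4}\epsilon^{-7/2})$.

Part 1 is within a logarithmic factor of the best dimension-free guarantee that full gradients could give.

**Proposition 2.** *Fix $\Delta,L_1,H_1$, and take $L_2=H_2=0$ and $R=\infty$. For small $\epsilon$ and sufficiently large $d$, every randomized method that observes exact values and gradients and guarantees $\mathbb E\|\nabla f(\hat w)\|_1\le\epsilon$ needs $\Omega(\Delta L_1^{1/2}H_1^{1/4}\epsilon^{-7/4})$ queries.*

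## 4 Extension to Nonconvex Distributed Settings

We use the majority-vote model of [3]. There are $n$ workers sampling from the same distribution, and each noise coordinate is symmetric and unimodal. In one round, each worker reports the sign of one single-sample gradient.

Redefine $\mathrm{Vote}(x,a)$ as follows. Average $N=\lceil1200\Lambda(1+a^{-2})\rceil$ reported sign vectors. In each coordinate, return the sign of the average if its magnitude exceeds $\sqrt{40\Lambda/N}$, and return $0$ otherwise. The server broadcasts only the ternary steps $s^t$. Workers compute all query points from these steps and shared randomness.

**Theorem 2.** *In this model, under Assumptions 1–3 and condition (3), Algorithm 2 attains the guarantee of Theorem 1, Part 2, within*

$$\widetilde{\mathcal O}\Big(\frac{\Delta L}{\epsilon^2}+\frac{\Delta\sigma^2H^{1/2}}{n\,\epsilon^{7/2}}\Big)$$

*rounds.*

For fixed problem constants, the speedup is linear up to $n\asymp\epsilon^{-3/2}$. Some relation between the workers' losses is unavoidable for sign-only methods. Multiplying one loss by a positive constant can move the stationary points of the average without changing any reported sign.

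## 5 Concluding Remarks

Second-order smoothness makes the gradient nearly affine on a known scale. On that scale, the locations of sign changes contain enough information for acceleration.

We have not optimized the logarithmic factors, which are large for Algorithm 2, and we make no empirical claims. Part 2 matches the best known full-gradient rate, but we do not prove a lower bound under Assumption 4. Two questions remain open: whether Assumption 4 can be removed, and whether one sign-only method attains $\epsilon^{-7/4}+\sigma^2\epsilon^{-7/2}$ at every noise level.

---

## Appendix A: Technical Lemmas

Write $W(x)=1+\|\nabla f(x)\|_1/\epsilon$. Lemmas 3 and 4 use the parameters of Algorithm 1 and $\rho:=13r=\beta\bar r$.

**Lemma 1.** *Let $q$ be the second-order Taylor polynomial of $f$ at $p$, and let $a=\|x-p\|_\infty\le\bar r$. Then*

$$\|\nabla^2f(p)\|\le LW(p),\qquad \|\nabla^2f(x)-\nabla^2f(p)\|\le HW(p)\,a,$$
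$$\|\nabla f(x)-\nabla q(x)\|_1\le\tfrac12HW(p)\,a^2,\qquad |f(x)-q(x)|\le\tfrac16HW(p)\,a^3.$$

**Lemma 2 (classical inequalities).**

1. *(Grothendieck; see [28].) For any matrix $A$ and vectors $z^t$, we have $\big|\sum_t\langle z^t,Az^t\rangle\big|\le2\|A\|\max_i\sum_t(z_i^t)^2$.*
2. *(Davis [29].) There is an absolute $C_D\ge1$ such that real martingale differences $X_t$ satisfy $\mathbb E|\sum_tX_t|\le C_D\,\mathbb E(\sum_tX_t^2)^{1/2}$.*

**Lemma 3.** *Fix $p,v$ with $\|v-p\|_\infty\le\rho$. Put $b=\nabla f(p)$, $A=\nabla^2f(p)$ and $g=b+A(v-p)$. Then*

$$|b|\,\mathrm{Ratio}(p,v)=\chi g+e,$$

*where $\chi_i\in[\frac12,2]$, $\mathbb E\chi_i=1$, and*

$$\mathbb E\|e\|_1\le11\beta\epsilon W(p)+V(p),\qquad V(p):=\sum_i\rho\|A_i\|_1\,\mathbf 1\{|b_i|\le2^{-J}\rho\|A_i\|_1\}.$$

**Lemma 4.** *If $p$ is uniform in the $\ell_\infty$ ball of radius $r/(d^2\kappa)$ about $c$, then $W(p)\le2W(c)$ and $\mathbb EV(p)\le27\beta\epsilon W(c)$.*

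**Lemma 5.** *For reals $a_1,\dots,a_k$, put $G_t=(\sum_{\tau\le t}a_\tau^2)^{1/2}$, $x_0=0$, $x_t=\mathrm{clip}_1(x_{t-1}-a_t/G_t)$ and $z_t=x_t-x_{t-1}$. Then*

$$\sum_ta_t(x_{t-1}+2z_t)\le-\frac17\Big(\Big|\sum_ta_t\Big|+G_k\Big).$$

Call coordinate $i$ of $\mathrm{Vote}(x,a)$ *valid* if two conditions hold. If it is nonzero, it equals $\mathrm{Sign}(\nabla_if(x))$. If $|\nabla_if(x)|>a\sigma_i(x)$, it is nonzero.

**Lemma 6.** *Under Assumption 4, each coordinate of the vote of Section 2.3 is valid with probability at least $1-2e^{-20\Lambda}$.*

## Appendix B: Proof of Theorem 1

All iterates lie in a deterministic bounded set, so the expectations below are finite.

### Case 1: exact signs

Fix epoch $s$ and condition on everything before it. Put $W=W(c^{s-1})$. Let $q$ be the Taylor polynomial at $p$, with $b=\nabla f(p)$ and $A=\nabla^2f(p)$. Write

$$g^t=\nabla q(v^t),\qquad \hat g^t=|b|\,h^t,\qquad z^t=m^t-m^{t-1}.$$

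Since $w^t=w^0+\sum_{\tau\le t}m^\tau+3m^t$, all $w^t$ and $v^t$ lie within $4r$ of the epoch's starting point. Hence $\|c^s-w^k\|_\infty\le8r$ in every epoch. It follows that $w^t$, $v^t$ and $c^s$ lie within $13r=\rho$ of $p$.

**Step 1: an energy identity.** The step $w^t-w^{t-1}=m^{t-1}+4z^t$ has midpoint $v^t+2z^t$. As $q$ is quadratic,

$$q(w^t)-q(w^{t-1})=\langle g^t+2Az^t,\ m^{t-1}+4z^t\rangle .$$

Also $\langle m^t,Am^t\rangle-\langle m^{t-1},Am^{t-1}\rangle=2\langle z^t,Am^{t-1}\rangle+\langle z^t,Az^t\rangle$. Summing over $t$ gives

$$q(w^k)-q(w^0)=\sum_t\langle g^t,m^{t-1}+4z^t\rangle+\langle m^k,Am^k\rangle+7\sum_t\langle z^t,Az^t\rangle.\tag{6}$$

**Step 2: the curvature terms.** By (4), each $h_i^t$ is an integer multiple of $2^{-J-1}$ and has magnitude at most $2^{J+1}$. We apply $1-x\le\ln(1/x)$ to all terms after the first nonzero one. For every $i$, this gives

$$\sum_t(z_i^t)^2\le\gamma^2\sum_t\frac{(h_i^t)^2}{\sum_{\tau\le t}(h_i^\tau)^2}\le\gamma^2\big(1+\ln(k\,2^{4J+4})\big)\le CJ\gamma^2 .$$

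By Lemmas 1, 2 and 4, the last two terms of (6) total at most

$$CLWJ\gamma^2\le CLWr^2/\kappa\le C\beta r\epsilon W.\tag{7}$$

**Step 3: the linear term.** Lemmas 3 and 4 give $\hat g^t=\tilde g^t+e^t$, where $\tilde g^t=\chi^tg^t$ and $\mathbb E\|e^t\|_1\le C\beta\epsilon W$. The conditional mean of $\tilde g^t$ given the past is $g^t$. Therefore

$$\mathbb E\langle g^t,m^{t-1}\rangle\le\mathbb E\langle\hat g^t,m^{t-1}\rangle+\gamma\,\mathbb E\|e^t\|_1 .$$

Moreover, $\hat g_i^tz_i^t\le0$ and $|z_i^t|\le\gamma$, so

$$g_i^tz_i^t=\frac{(\hat g_i^t-e_i^t)z_i^t}{\chi_i^t}\le\frac12\hat g_i^tz_i^t+2\gamma|e_i^t| .$$

For a sequence of vectors, define the norm

$$\mathcal N(a)=\sum_i\Big(\Big|\sum_ta_i^t\Big|+\Big(\sum_t(a_i^t)^2\Big)^{1/2}\Big)\le2\sum_t\|a^t\|_1 .$$

Apply Lemma 5 to $(h_i^t)_t$, multiply by $\gamma|b_i|$, and sum over $i$. This gives $\sum_t\langle\hat g^t,m^{t-1}+2z^t\rangle\le-\frac\gamma7\mathcal N(\hat g)$. Combining these bounds,

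$$\mathbb E\sum_t\langle g^t,m^{t-1}+4z^t\rangle\le-\frac\gamma7\,\mathbb E\mathcal N(\tilde g)+C\beta r\epsilon W.\tag{8}$$

The martingale differences $\tilde g_i^t-g_i^t$ have magnitude at most $|\tilde g_i^t|$, because $\chi_i^t\ge1/2$. Davis's inequality in each coordinate yields

$$k\,\mathbb E\|\nabla q(c^s)\|_1=\mathbb E\Big\|\sum_tg^t\Big\|_1\le C_D\,\mathbb E\mathcal N(\tilde g).\tag{9}$$

**Step 4: summation.** Combine (6)–(9) and use Lemma 1 to replace $q$ by $f$. With $a_0=1/(7C_D)$,

$$\mathbb E[f(w^k)-f(w^0)]\le-a_0r\,\mathbb E\|\nabla f(c^s)\|_1+C\beta r\big(\epsilon+\|\nabla f(c^{s-1})\|_1\big).$$

Choose $\beta$ so that $C\beta\le a_0/4$. Take full expectations, sum over the epochs, and use $r\|\nabla f(c^0)\|_1\le\Delta$ from (3). We obtain

$$\frac1S\sum_{s=1}^S\mathbb E\|\nabla f(c^s)\|_1\le\frac\epsilon3+\frac{5\Delta}{3a_0rS}.$$

This is at most $\epsilon$ when $C_0=3/a_0$. The number of queries is $Sk(4J+2)=\mathcal O\big(\frac{\Delta}{\bar r\epsilon}\sqrt\kappa\,\Lambda^{3/2}\big)$, which is the stated bound.

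### Case 2: stochastic signs

Fix the epoch $t_0\le t<t_0+k$ and condition on everything before it. Let $\mathcal I$ be the set of integers in $(t_0-k,t_0+k)$, and put $\Gamma_t=\|\nabla f(w^t)\|_1$.

For the analysis only, let $p$ be an iterate $w^\tau$ that minimizes $\Gamma_\tau$ over $t_0-k<\tau\le t_0$. Then $W:=W(p)$ satisfies

$$k\epsilon W\le k\epsilon+\sum_{\tau\in\mathcal I}\Gamma_\tau.\tag{10}$$

Let $q$ be the Taylor polynomial at $p$, with Hessian $A$, and put $g^t=\nabla q(w^t)$. Define

$$\mu=\frac{\beta\epsilon W}{d},\qquad D_{t,i}^2=k\gamma^2\sum_{t_0-k\le\tau<t}(As^\tau)_i^2,\qquad M_{t,i}=\sum_{l=0}^J|\nabla_iq(c_l)| .$$

The quantity $D_{t,i}$ is nondecreasing in $t$, and $D_{t,i}\le2rLW\le2d\kappa\mu$.

We have $J\le C\Lambda$ and $|\mathcal U|\le C\Lambda^2/\beta$. Hence at most $Q=C\Lambda^5/\beta$ votes are in use at time $t$. Their points lie within $C\sqrt\Lambda\,r$ of $p$, which is at most $\bar r$ for small $\beta$. Let $E_{t,i}$ and $\nu_{t,i}$ be the maxima of $|\nabla_if-\nabla_iq|$ and $\eta\sigma_i$ over these points. Bounding maxima by sums,

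$$\sum_iE_{t,i}\le CQHW\Lambda r^2\le C\beta\epsilon W,\qquad \sum_i\frac{\nu_{t,i}^2}{\pi_i}\le Q\eta^2\sigma^2.\tag{11}$$

**Step 1: a good event.** Let $\mathcal G$ be the event that, throughout the epoch:

- every coordinate of every vote is valid;
- no direction is replaced by $0$;
- for each level $j$, each of its blocks and each $i$, some direction of that block has $|(Az)_i|\ge D_{t_j,i}/2$.

Before truncation and given the past, $z_i$ is centered Gaussian with variance at most $2r^2$. Likewise $(Az)_i$ is centered Gaussian with variance $D_{t_j,i}^2$. The individual failure probabilities are thus at most $2e^{-20\Lambda}$, $2e^{-25\Lambda}$ and $0.4^{20\Lambda}$. A union bound gives

$$\Pr(\mathcal G^c)\le CdkQe^{-18\Lambda}\le C\beta/\kappa .$$

Work on $\mathcal G$ and fix $t,i$. Drop these subscripts, and write $g(x)=\nabla_iq(x)$ and $g=g(w^t)$. If $D_t\le\mu$, put $j^*=0$. Otherwise let $j^*$ be the least $j$ with $D_{t_j}\ge D_t/2$, which exists because $t_J=t$. Set

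$$\Theta=E+(J+2^{j^*/2})\nu+18\mu+12\delta M .$$

We show that $s_i^t=\mathrm{Sign}(g)$ whenever $|g|>\Theta$. By symmetry it suffices to study the sign $+1$.

**Step 2: a supported sign is never far wrong.** Suppose $+1$ is supported through $j$ and $z$. By (5), $w^t$ is a convex combination of voted points, with total weight $\lambda_{j,l}$ on line $l$.

At the points used on line $j$, we have $\nabla_if>0$. At those on a line $l>j$, we have $\nabla_if\ge-2^{l/2}\nu$. Since $g(\cdot)$ is affine and $\lambda_{j,l}\le2^{-l/2}$ for $l>j$,

$$g\ge-E-J\nu\ge-\Theta .$$

**Step 3: the sign of a large coordinate is supported.** Suppose $g>\Theta$. By Cauchy–Schwarz,

$$|g(w^{\tau})-g(w^{\tau'})|\le\sqrt{|\tau-\tau'|/k}\;D_t\qquad(t_0-k\le\tau,\tau'\le t).$$

Both $c_l$ and $c_{l-1}$ average iterates from the last $4k2^{-l}$ steps. Hence $|g(c_l)-g(c_{l-1})|\le2^{1-l/2}D_t$. Also $|g(c_l)-g|\le2D_t$ for every $l$. Therefore

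$$|g(o_{j,l})-g|\le18D_t\qquad\text{for all }j\le l.\tag{12}$$

If $D_t\le\mu$, take $j=0$ and $u=0$ on every line. By (12), all these points have $\nabla_if\ge g-18\mu-E>\nu$. The level-$0$ vote is $+1$ and no other vote is $-1$, so $+1$ is supported.

If $D_t>\mu$, take $j=j^*$ and a level-$j$ direction for which $Z:=(Az)_i$ satisfies $|Z|\ge D_t/4$. Note that $u_{\min}|Z|\le10u_{\min}LW\sqrt\Lambda\,r\le\mu$. Define

$$u_l^*=\frac{g-g(o_{j,l})}{Z}\qquad(l\ge j).$$

Then $g(o_{j,l}+u_l^*z)=g$. By (12) and (5), $|u_l^*|\le72$ and $\sum_l\lambda_{j,l}u_l^*=0$.

Every $u$ with $|u|\le200$ has grid neighbors on both sides within distance $\delta|u|+u_{\min}$. For $l>j$, choose the neighbor $u_l$ of $u_l^*$ with $(u_l-u_l^*)Z\ge0$. At that point $\nabla_if\ge g-E>0$, so $u_l\in I_l$. Compensate for the rounding on line $j$ by setting

$$u_j=u_j^*-\lambda_{j,j}^{-1}\sum_{l>j}\lambda_{j,l}(u_l-u_l^*).$$

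Then $\sum_l\lambda_{j,l}u_l=0$ and $|u_j|\le145$. We have $\zeta_l^{-1}|g(v_l)|\le|g(c_l)|+|g(c_{l-1})|$ and $|g|\le M$. Hence

$$|u_j-u_j^*|\,|Z|\le2\sum_{l>j}\zeta_l^{-1}\big(\delta|g-g(v_l)|+\mu\big)\le5\delta M+\mu .$$

Since $|u_j^*Z|\le2M$, both grid neighbors $u$ of $u_j$ satisfy $|u-u_j^*|\,|Z|\le12\delta M+3\mu$. At both corresponding points,

$$\nabla_if\ge g-12\delta M-3\mu-E>2^{j/2}\nu .$$

Both votes are therefore $+1$. Thus $u_j\in I_j$, and $+1$ is supported.

Steps 2 and 3 show that, on $\mathcal G$,

$$s_i^tg_i^t\ge|g_i^t|-2\Theta_{t,i}.\tag{13}$$

**Step 4: the thresholds are small on average.** Suppose $j^*(t,i)=j\ge1$. Then, within the current level-$(j-1)$ block, $D_{\cdot,i}$ more than doubles and ends above $\mu$. Since $D_{\cdot,i}$ is nondecreasing and at most $2d\kappa\mu$, this happens in at most $C\Lambda$ blocks of that level. Summing over the epoch,

$$\sum_t2^{j^*(t,i)}\le k+\sum_{j=1}^JC\Lambda\,k2^{1-j}\,2^j\le Ck\Lambda^2 .$$

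Cauchy–Schwarz with the weights $\pi_i$, together with (11), gives

$$\sum_{t,i}\big(J+2^{j^*(t,i)/2}\big)\nu_{t,i}\le\sqrt{Ck\Lambda^2}\,\sqrt{kQ\eta^2\sigma^2}\le C\beta k\epsilon .$$

At each level, the averaging windows of different blocks are disjoint subsets of $\mathcal I$. Hence $\sum_{t,i}M_{t,i}\le(J+1)\sum_{\tau\in\mathcal I}\|g^\tau\|_1$. Altogether,

$$\sum_{t,i}\Theta_{t,i}\le C\beta\Big(k\epsilon W+\sum_{\tau\in\mathcal I}\|g^\tau\|_1\Big).\tag{14}$$

**Step 5: summation.** Since $L\gamma\le\beta\epsilon$,

$$q(w^{t+1})-q(w^t)\le-\gamma\langle g^t,s^t\rangle+\beta\gamma\epsilon W .$$

We always have $\|g^t\|_1\le\epsilon W+2rLW\le3\kappa\epsilon W$. The event $\mathcal G^c$ therefore contributes at most $C\beta\gamma\epsilon W$ per step in expectation. Apply (13) and (14), replace $q$ by $f$ using Lemma 1, and then use (10):

$$\mathbb E[f(w^{t_0+k})-f(w^{t_0})]\le-\gamma\sum_{t=t_0}^{t_0+k-1}\mathbb E\Gamma_t+C\beta\gamma\Big(k\epsilon+\sum_{\tau\in\mathcal I}\mathbb E\Gamma_\tau\Big).$$

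Choose $\beta$ so that $C\beta\le1/4$, and sum over the epochs. Each nonnegative time lies in at most two sets $\mathcal I$. Negative times contribute at most $r\Gamma_0/4\le\Delta/4$. Hence

$$\frac1T\sum_{t<T}\mathbb E\Gamma_t\le\frac\epsilon2+\frac{5\Delta}{2\gamma T}\le\epsilon .$$

An epoch has $\widetilde{\mathcal O}(2^l)$ votes at level $l$. Each uses $\alpha^{-2}\widetilde{\mathcal O}(1+2^{-l}\eta^{-2})$ samples. An epoch thus costs $\alpha^{-2}\widetilde{\mathcal O}(\kappa+\sigma^2/\epsilon^2)$ samples, and there are $\widetilde{\mathcal O}(\Delta/(\bar r\epsilon))$ epochs. Their product is the stated bound. ∎

## Appendix C: Proof of Theorem 2

In Case 2, Assumption 4 was used only to obtain valid votes. We verify the conclusion of Lemma 6 for the new vote.

Let $X$ be the noise in coordinate $i$, and suppose $g=\nabla_if(x)>0$. By symmetry, $\mathbb E\,\mathrm{Sign}(g+X)\ge\Pr(|X|<g)$. By unimodality, this probability is concave in $g>0$. Chebyshev's inequality at $2\sigma_i(x)$ then gives

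$$\mathbb E\,\mathrm{Sign}(g+X)\ge\tfrac34\min\{1,\ g/(2\sigma_i(x))\},$$

with the minimum read as $1$ if $\sigma_i(x)=0$. The case $g<0$ is symmetric, and the mean is $0$ when $g=0$.

By Hoeffding's inequality, the average of the $N$ signs is within $\upsilon=\sqrt{40\Lambda/N}$ of its mean with probability at least $1-2e^{-20\Lambda}$. Since $2\upsilon<\frac34\min\{1,a/2\}$, the vote is valid on this event.

A vote takes $\lceil N/n\rceil$ rounds. The count at the end of Case 2 now gives $\widetilde{\mathcal O}(\kappa+\sigma^2/(n\epsilon^2))$ rounds per epoch, which proves the theorem. ∎

## Appendix D: Proofs of Propositions

### D.1 Proof of Proposition 1

For Part 1, use $\|A\|\le d\|A\|_{\rm op}$, $\|x\|_2\le\|x\|_1$, $\|x\|_2\le\sqrt d\|x\|_\infty$ and $\pi_i=1/d$. For Part 2, take $\pi_i$ proportional to $\bar\sigma_i$.

For Part 3, averaging independent copies preserves symmetry. It also preserves a kurtosis bound $K\ge3$. If $X$ is centered, nondegenerate and has kurtosis at most $K$, Hölder's inequality gives $(\mathbb E|X|)^2\ge\mathbb EX^2/K$. By Cauchy–Schwarz,

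$$\Pr(X>0)\ge\frac{(\mathbb E|X|/2)^2}{\mathbb EX^2}\ge\frac1{4K}.$$

The same holds for $-X$, and the degenerate case is immediate. ∎

### D.2 Proof of Proposition 2

We use the Euclidean lower bound of [16]. Consider functions $F$ with initial gap $\Delta$, $L_1$-Lipschitz gradient and $H_1$-Lipschitz Hessian. For small $\epsilon$ and large dimension $m$, a randomized first-order method needs $\Omega(\Delta L_1^{1/2}H_1^{1/4}\epsilon^{-7/4})$ queries to reach $\|\nabla F\|_2\le\epsilon$ with a sufficiently high constant probability.

By [30], for some $d=\mathcal O(m)$ there is $\Phi\in\mathbb R^{m\times d}$ with $\frac12\|a\|_2\le\|\Phi^\top a\|_1\le\|a\|_2$ for all $a$. By duality, $\|\Phi x\|_2\le\|x\|_\infty$. Thus $f(x)=F(\Phi x)$ satisfies Assumptions 1 and 2, and

$$\|\nabla F(\Phi x)\|_2\le2\|\nabla f(x)\|_1 .$$

One query to $F$ answers one query to $f$. By Markov's inequality, a method for $f$ finds a $C\epsilon$-stationary point of $F$ with the required probability. ∎

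## Appendix E: Proofs of Technical Lemmas

### E.1 Proof of Lemma 1

We have $L_1+L_2\|\nabla f(p)\|_1\le LW(p)$, the analogous bound for $H$, and $\bar r\le R$. This proves the first two claims. Integrating along the segment from $p$ to $x$ proves the others. ∎

### E.2 Proof of Lemma 3

For $|u|\le1/\beta$, let

$$\mathcal R(u)=\nabla f(p+u(v-p))-b-uA(v-p),\qquad \phi(u)=\mathcal R(u)/u,\qquad\phi(0)=0 .$$

Lemma 1 gives $\|\mathcal R(u)\|_1\le\frac12HW(p)\rho^2u^2$ and $\|\mathcal R'(u)\|_1\le HW(p)\rho^2|u|$. Hence $\phi$ is continuous, and $\|\phi'(u)\|_1\le\frac32HW(p)\rho^2$ for $u\ne0$. It follows that

$$\sum_i\sup_{|u|\le1/\beta}|\phi_i(u)|\le\int_{-1/\beta}^{1/\beta}\|\phi'(u)\|_1\,du\le3\beta\epsilon W(p).$$

With $u=1/(1-\theta')$, we have $\mathcal S(\theta)=\mathrm{Sign}(g-\theta'b+\phi(u))$. Put $E_i=\sup_u|\phi_i(u)|+2\beta|b_i|$, so that $\sum_iE_i\le5\beta\epsilon W(p)$. Since $|\theta'-\theta|\le2\beta$,

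$$\mathrm{Sign}(g_i-E_i-\theta b_i)\le\mathcal S_i(\theta)\le\mathrm{Sign}(g_i+E_i-\theta b_i).\tag{15}$$

If $b_i=0$, take $\chi_i=1$. Then $|e_i|=|g_i|\le\rho\|A_i\|_1$, which is counted in $V(p)$.

Otherwise put $B=|b_i|$ and define

$$\psi(x)=\sum_{j\in\mathbb Z}2^{j-1}B\big[\mathrm{Sign}(x-\omega2^jB)+\mathrm{Sign}(x+\omega2^jB)\big].$$

Each summand is odd and nondecreasing in $x$. For $x>0$, the mean of summand $j$ is the length of $[2^jB,2^{j+1}B]\cap[0,x]$. Hence $\mathbb E\psi(x)=x$ for all $x$.

For $x>0$, almost surely $\psi(x)=2^{j+1}B$, where $j$ is the largest integer with $\omega2^jB<x$. Thus $x/2\le\psi(x)\le2x$. Set $\chi_i=\psi(g_i)/g_i$, with $\chi_i=1$ if $g_i=0$.

Let $\psi_J$ keep only the summands with $|j|\le J$. By (15), both $B\,\mathrm{Ratio}_i(p,v)$ and $\psi_J(g_i)$ lie in $[\psi_J(g_i-E_i),\psi_J(g_i+E_i)]$. This interval has mean length at most $2E_i$. The omitted summands satisfy

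$$\mathbb E|\psi(g_i)-\psi_J(g_i)|\le2^{-J}B+(|g_i|-2^{J+1}B)_+ .$$

Because $|g_i|\le B+\rho\|A_i\|_1$, the last term is at most the $i$-th term of $V(p)$. Sum over $i$ and use $2^{-J}\le\beta$. ∎

### E.3 Proof of Lemma 4

Put $a=r/(d^2\kappa)$, $W=W(c)$ and $\bar A=\nabla^2f(c)$. Lemma 1 gives $W(p)\le W+(La+Ha^2)W/\epsilon\le2W$. It also gives

$$\|A_i\|_1\le2LW,\qquad \|A_i\|_1\le\|\bar A_i\|_1+HWa .$$

If $|b_i|\le2^{-J}\rho\|A_i\|_1$, then

$$|\nabla_if(c)+\langle\bar A_i,p-c\rangle|\le\tau:=2^{1-J}\rho LW+HWa^2 .$$

When $\bar A_i\ne0$, condition on all coordinates of $p$ except one at which $|\bar A_i|$ is largest. The event then has probability at most $\tau/(a\|\bar A_i\|_\infty)\le d\tau/(a\|\bar A_i\|_1)$. Consequently,

$$\mathbb EV(p)\le\frac{d^2\rho\tau}{a}+d\rho HWa\le26\cdot2^{-J}d^4\kappa^2\beta\epsilon W+2H\rho rW\le27\beta\epsilon W.\qquad∎$$

### E.4 Proof of Lemma 5

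Let $y_t=-a_t/G_t-z_t$ be the part of the step removed by clipping. Then $a_t=-G_t(z_t+y_t)$. Both $z_t$ and $y_t$ have the sign of $-a_t$ or vanish, and $y_tx_t=|y_t|$. Put

$$Y=\sum_tG_t|y_t|,\qquad Z=-\sum_ta_tz_t\ge0 .$$

Since $|a_t|\le G_t\le G_k$,

$$G_k\le\sum_t\frac{a_t^2}{G_t}=\sum_t|a_t|(|z_t|+|y_t|)\le Z+Y .$$

For $|u|\le1$, we have $z_t(x_t-u)\ge\frac12[(x_t-u)^2-(x_{t-1}-u)^2]$. Summation by parts, with $G_t$ nondecreasing, yields

$$\sum_ta_t(x_t-u)\le\tfrac12(1+|u|)^2G_k-(1-|u|)Y .$$

The sum in the lemma is $P=\sum_ta_tx_t-Z$. Taking $u=0$ gives $P\le\frac12G_k-Y-Z\le-\frac12G_k$. Taking $u=-\mathrm{Sign}(\sum_ta_t)$ gives $P\le-|\sum_ta_t|+2G_k$. Average these two bounds with weights $6/7$ and $1/7$. ∎

### E.5 Proof of Lemma 6

If $\nabla_if(x)\le0$, each answer differs from $+1$ with probability at least $\alpha$. By a Chernoff bound, the vote equals $+1$ with probability at most $e^{-\alpha N/8}$.

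If $\nabla_if(x)>a\sigma_i(x)$, each answer differs from $+1$ with probability at most $\alpha/4$, by Chebyshev's inequality. The vote then differs from $+1$ with probability at most $e^{-\alpha N/12}$.

The corresponding statements for $-1$ follow in the same way, and $\alpha N\ge240\Lambda$. ∎
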